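# First-order convergence for top-down random colourings of complete trees ends at height three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal T_n$ be the complete $n$-ary tree of a fixed height $\Delta$. We expand $\mathcal T_n$ by finitely many random unary relations, generated by a probabilistic graphical model whose probabilities are given by formulas of the logic $PLA^*$. Koponen and Tousinejad proved one convergence law that lets the probabilities depend on proportions and on $n$, and another that allows first-order queries. We determine, for two classes of models, the heights at which these features can be combined.

In a *top-down* model, the probability that a vertex has a property is computed by negation, minimum, maximum and convex combination. The inputs are constants, negative powers of $n$, properties of the vertex and its ancestors, and proportions among the siblings of its proper ancestors. We prove that all top-down models obey a first-order convergence law if and only if $\Delta\le3$. The counterexample of height 4 uses only the probability $1/n$ and plain proportions. For $\Delta\ge5$, a model of this kind has limit probabilities that cannot be computed, even approximately. For $\Delta\ge6$, one such model has no convergence law along any infinite computable set of values of $n$. The second, larger class allows five standard aggregation functions and all continuous connectives definable in the real exponential field. For this class the law holds if and only if $\Delta=1$.

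## 1. Introduction

A logical convergence law states that the probability of every sentence of some logic has a limit as the random structure grows. The first such laws are due to Glebskii et al. [8] and Fagin [6]. In statistical relational artificial intelligence they justify replacing inference on a large domain by inference in the limit. Koponen and Tousinejad [14] studied the situation where the domain is organized as a fixed tree of bounded height and the other relations are random. They describe both the distribution and the queries in $PLA^*$, a logic with values in $[0,1]$ and with aggregation functions in place of quantifiers. The description of the distribution is called a *network*.

Their results are of two kinds. In [14, Theorem 8.1] the network may use continuous aggregation functions, such as the average, so probabilities can depend on proportions and on the size of the tree. The query must obey the same restriction, which excludes general first-order quantification. In [14, Corollary 8.2] the query may be first-order. But then every probability in the network is one of finitely many constants, selected by inspecting the vertices concerned and their ancestors.

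The two results cannot be merged in general, because a network can produce the sparse random graphs of Shelah and Spencer [14, Remark 8.7]. That counterexample has a random binary relation on a tree of height 1. It makes no use of the hierarchy, and it leaves open the case where the random relations are properties of single vertices.

As an example, let a country be divided into regions, districts, villages and inhabitants, with $n$ parts at each step. A district is hit by some rare event with probability $1/n$. An inhabitant takes a precaution with probability equal to the proportion of the other districts in the region that were hit. There is good reason to expect a convergence law for models like this. A first-order sentence can only count the children of each kind up to a fixed threshold, and one expects these counts to be either very large or nearly Poisson distributed.

In this article we show that the expectation is correct up to height 3 and false from height 4. Throughout, the trees are the complete $n$-ary trees of height $\Delta$ and all random relations are unary. We call a network *top-down* if it is of the kind described in the abstract (Definition 3.1). We call it *elementary* if each of its probabilities is either $1/n$ or a single proportion, as in the example. All these networks satisfy the hypotheses of [14, Theorem 8.1]. We prove the following.

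1. If $\Delta\le3$, every top-down network obeys a first-order convergence law.
2. If $\Delta\ge4$, there are an elementary network and a first-order sentence whose probability has lower limit 0 and upper limit 1.
3. If $\Delta\ge5$, there is an elementary network whose limit probabilities encode the halting problem.
4. If $\Delta\ge6$, there is an elementary network with no first-order convergence law along any infinite computable set of values of $n$.

We also consider the much larger class of *tame* networks (Definition 3.2), which can subtract one proportion from another. All of them obey the law if $\Delta=1$, and some do not if $\Delta\ge2$.

The reason for (2)–(4) is that a few vertices have unusually many children with a rare property. Let $k$ be the number of such children of a vertex. If two properties both copy the proportion $k/n$, then their conjunction is absent from $n^2$ given descendants with probability about $e^{-k^2}$. This probability passes $1/n$ at values of $k$ that actually occur, so a first-order formula can compare $k^2$ with $\ln n$. For $\Delta\le3$ there is no room for this: below a vertex on level 2 the corresponding probabilities are $e^{-O(k)}=n^{-o(1)}$.

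**Related work.** The division into two kinds of results also appears for base structures of bounded degree [13] and in the absence of a base structure [12, 15, 16]. The results of [12, 15] cover first-order queries but exclude certain critical numerical values. Our law for height 1 has no such exclusion, although it concerns only unary relations. Networks built from means and convex combinations go back to Jaeger [9]. Logics with both averages and maxima are treated on binomial random graphs by Adam-Day, Benedikt and Larrauri [1] and by Benedikt and Zhukovskii [3]. The relative Lipschitz connectives of [3] exclude cancellation, as our top-down formulas do.

Proving nonconvergence and undecidability by finding arithmetic in a small part of a random structure is a method of Kaufmann and Shelah [11], Compton, Henson and Shelah [4], and Shelah and Spencer [20]. They code arithmetic in a random binary relation, which is not available here. The alternation of quantifiers that sharpens a threshold in Lemma 6.1 is in the spirit of Ajtai's approximate counting [2]. Truncated counts of children are a standard description of first-order types in trees; see Podder and Spencer [18].

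**Organization.** Section 2 fixes notation and collects basic facts, and Section 3 defines the networks. Section 4 proves convergence up to height 3. Section 5 gives the counterexample of height 4, and Section 6 treats heights 5 and 6. Section 7 deals with tame networks. The main results are stated in Section 8.

## 2. Preliminaries

We write $L=\ln n$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. The letter $C$ denotes a constant that may change from line to line.

Let $\tau=\{E\}$, where $E$ is the parent–child relation. For $n\ge2$, let $\mathcal T_n$ be the tree in which every nonleaf has $n$ children, the root is on level 0, and all leaves are on level $\Delta\ge1$. The ancestor of $y$ on level $i$ is denoted $y^i$, and $y^\ell=y$ if $y$ is on level $\ell$. A vertex is not its own sibling.

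***For the rest of the article, $\sigma\supseteq\tau$ is finite and every symbol in $\sigma\setminus\tau$ is unary.***

The *colour* of a vertex in an expansion of $\mathcal T_n$ to $\sigma$ is the set of unary symbols that it satisfies. The following facts are standard; for (i) see [10, Corollary 2.3].

**Lemma 2.1.** *(i) If $Z$ is binomial with mean $\lambda$ and $0<\varepsilon\le1$, then $\mathbb P(|Z-\lambda|>\varepsilon\lambda)\le2e^{-\varepsilon^2\lambda/3}$.*

*(ii) Consider $N$ independent trials and a set $U$ of mutually exclusive outcomes, where $t\in U$ has probability $\lambda_t/N$. Let $h_t\in\mathbb N$, $h=\sum h_t$ and $\Lambda=\sum\lambda_t$. The probability that every $t\in U$ occurs at least $h_t$ times is at most $\prod\lambda_t^{h_t}/h_t!$. The probability that every $t\in U$ occurs exactly $h_t$ times is*
$$\frac{N(N-1)\cdots(N-h+1)}{N^h}\Big(1-\frac\Lambda N\Big)^{N-h}\prod_{t\in U}\frac{\lambda_t^{h_t}}{h_t!}.$$

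In particular, if $Z\sim\mathrm{Bin}(n,1/n)$ and $n$ is large, then
$$\mathbb P(Z>L)\text{ is negligible, and }\ \mathbb P(Z=k)\ge\frac1{3\,k!}\ \text{ for all }k\le L.\tag{2.1}$$

**Definition 2.2.** Let $r\ge1$. The ***$r$-type*** of a leaf is its colour. The $r$-type of a nonleaf consists of its colour and, for every $r$-type $t$ of the next level, the number $\min(r,N_t)$, where $N_t$ is the number of its children of $r$-type $t$.

There are only finitely many $r$-types.

**Lemma 2.3.** *Two coloured trees whose roots have the same $r$-type satisfy the same first-order sentences of quantifier rank at most $r$.*

**Proof.** In the Ehrenfeucht–Fraïssé game, Duplicator maintains an isomorphism that preserves $r$-types between the subtrees formed by the chosen vertices and their ancestors. A move adds a path to one of these subtrees, so each vertex gains at most one child per round. For $r$ rounds, the other tree therefore has an unused child of the required $r$-type at each step along the path. $\square$

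## 3. Networks on coloured trees

We recall what we need from [14]. Formulas of $PLA^*(\sigma)$ are built from constants in $[0,1]$ and first-order atomic formulas by continuous connectives and by aggregations $F(\varphi:\bar z:\chi)$. The value of an aggregation is $F$ applied to the list of values of $\varphi$ at those $\bar z$ for which $\chi$ has value 1. If there is no such $\bar z$, the value is 0. The value of $\varphi$ in $\mathcal A$ is denoted $\mathcal A(\varphi)$.

We use the aggregation functions $\max$, $\min$, $\mathrm{am}$ (arithmetic mean), $\mathrm{gm}$ (geometric mean), and $\mathrm{length}^{-\beta}$ for $0<\beta\le1$. The last one returns $N^{-\beta}$ on a list of length $N$. The connectives $\neg p$, $p\wedge q$, $p\vee q$ and $p\to q$ are $1-p$, $\min(p,q)$, $\max(p,q)$ and $\min(1,1-p+q)$. We also write $\mathrm{mix}(p,q,s)=pq+(1-p)s$. First-order quantifiers are expressed by $\max$ and $\min$.

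A ***network*** $\mathbb G$ consists of a directed acyclic graph on $\sigma\setminus\tau$ and, for each $R\in\sigma\setminus\tau$, a formula $\theta_R(y)$ that mentions only $E$ and the parents of $R$. It gives an expansion $\mathcal A$ of $\mathcal T_n$ the probability
$$\mathbb P_n(\mathcal A)=\prod_{R\in\sigma\setminus\tau}\ \prod_{v\in R^{\mathcal A}}\mathcal A(\theta_R(v))\prod_{v\notin R^{\mathcal A}}\big(1-\mathcal A(\theta_R(v))\big).\tag{3.1}$$
We say that $\mathbb G$ ***obeys the first-order convergence law*** if $\mathbb P_n(\varphi)$ converges for every first-order sentence $\varphi$.

Let $\psi(z)$ be a Boolean combination of atoms $R(z)$. We use the abbreviations
$$\begin{aligned}
n^{-\beta}&=\mathrm{length}^{-\beta}(1:z:z\text{ is on level }1),\\
\mathrm{anc}^\psi_{i,\ell}(y)&=\mathrm{am}(\psi(z):z:y\text{ is on level }\ell\text{ and }z=y^i)&&(0\le i<\ell),\\
\mathrm{prop}^\psi_{i,\ell}(y)&=\mathrm{am}(\psi(z):z:y\text{ is on level }\ell\text{ and }z\text{ is a sibling of }y^i)&&(1\le i\le\ell).
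\end{aligned}$$
The last two formulas have value 0 unless $y$ is on level $\ell$.

**Definition 3.1.** (i) A formula is ***top-down*** if it is built by $\neg,\wedge,\vee$ and $\mathrm{mix}$ from constants and from formulas $n^{-\beta}$, $R(y)$, $\mathrm{anc}^\psi_{i,\ell}(y)$ and $\mathrm{prop}^\psi_{i,\ell}(y)$ with $i<\ell$. A network is top-down if every $\theta_R$ is.

(ii) A network is ***elementary*** if every $\theta_R$ is either $n^{-1}$ or $\mathrm{prop}^S_{i,\ell}$, where $i<\ell$ and $S$ is a symbol with $\theta_S=n^{-1}$.

**Definition 3.2.** A formula is ***tame*** if its aggregation functions are among the five listed above and its connectives are definable, with parameters, in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. There is no further restriction on its conditioning formulas. A network is tame if every $\theta_R$ is.

Elementary networks are top-down, and top-down networks are tame.

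**Remark 3.3.** Complete $n$-ary trees satisfy [14, Assumption 6.3]. The three abbreviations use only $\mathrm{am}$ and $\mathrm{length}^{-\beta}$, which are continuous [14, Example 4.6]. Their conditioning formulas are closure types over $\tau$, and these are positive [14, Remark 7.23]. So any network built from them by continuous connectives satisfies the hypotheses of [14, Theorem 8.1].

## 4. Convergence up to height three

***In this section $\Delta=3$, $\mathbb G$ is top-down, $r\ge1$ is fixed, and "type" means $r$-type.***

We show that the distribution of the type of the root converges. The difficulty is that the number of rare children of a vertex is unbounded, so our estimates must be uniform in this number.

### 4.1. Independence of subtrees

The *context* of a vertex $v$ on level $\ell$ consists of the colours of $v^0,\dots,v^\ell$ and, for $1\le i\le\ell$, the number of siblings of $v^i$ of each colour.

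**Lemma 4.1.** *Condition on the colours on levels $0,\dots,\ell$. Then the subtrees rooted on level $\ell$ are independent. The distribution of the subtree rooted in $v$ depends only on $n$ and the context of $v$, and the colours of the children of $v$ are independent and identically distributed.*

**Proof.** Collect the factors of (3.1) that belong to one vertex $y$. Their product depends only on $n$, the colour of $y$, and the context of the parent of $y$ (if there is one). Since the network is acyclic, this product sums to 1 over the colours of $y$. So (3.1) describes a process that colours the tree level by level, drawing each colour independently from a distribution determined by the context of the parent. The context of a child of $v$ is determined by the context of $v$ and the colours of the children of $v$. The lemma follows. $\square$

### 4.2. Orders of magnitude

A *power sequence* is a sequence that is asymptotic to $\alpha n^{-j}$ for some $\alpha>0$ and $j\ge0$, or is eventually 0. Its *order* is $j$ in the first case and $\infty$ in the second.

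**Definition 4.2.** Suppose that $n$ vertices receive independent colours, and that the probability $\pi_n(c)$ of colour $c$ is a power sequence of order $j_c$. Call $c$ ***frequent*** if $j_c<1$ and ***rare*** otherwise. A vector $\bar k=(k_c)$ of colour counts is ***typical*** if
$$|k_c-n\pi_n(c)|\le n\pi_n(c)/L\ \text{ for frequent }c,\qquad k_c\le L/\sqrt{\ln L}\ \text{ for rare }c.$$
The ***rare part*** $\bar i$ of $\bar k$ is its restriction to the rare colours, and we put $\kappa=1+\sum i_c$. We divide the typical vectors into finitely many ***cells*** according to the numbers $\min(i_c,2)$.

By Lemma 2.1, the probability of an atypical vector is negligible. For every constant $C$ we have
$$C^\kappa=n^{o(1)}\quad\text{uniformly over typical vectors.}\tag{4.1}$$

**Definition 4.3.** Let $f(n,\bar k)\ge0$ be defined on a cell. The inequalities below are required for all large $n$, uniformly on the cell.

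(i) $f$ has ***order*** $j\in[0,\infty)$ if $f\le C^\kappa n^{-j}$ and, for every fixed $\bar i$, $n^jf$ converges to a positive limit, uniformly over the vectors with rare part $\bar i$. The order is ***strict*** if also $f\ge C^{-\kappa}n^{-j}$. If $f$ is uniformly negligible, it has strict order $\infty$.

(ii) $f$ is ***controlled*** if it is eventually identically 0, or has a finite order $j$ and satisfies $C^{-1}n^{-j}\le f\le C(\kappa/n)^j$.

A controlled function has a strict order.

**Lemma 4.4.** *(i) The colour probabilities of the root are power sequences. So are those of its children, once the colour of the root is fixed.*

*(ii) Fix also a sequence of typical count vectors for level 1 with constant rare part, and fix the colour of a vertex $x$ on level 1 among the colours that occur. Then the colour probabilities of the children of $x$ are power sequences.*

*(iii) Fix also a cell of count vectors $\bar k$ for the children of $x$, and fix the colour of a child $u$ of $x$ among the colours that occur. Then the colour probabilities of the children of $u$ are controlled functions of $(n,\bar k)$.*

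**Proof.** Power sequences and controlled functions are both closed under sum, product, minimum and maximum. Indeed, for finite orders $j\le j'$, the product has order $j+j'$, the minimum has order $j'$, and the sum and the maximum have order $j$. The required bounds follow from $(\kappa/n)^{j'}\le(\kappa/n)^j$.

Fix the colour of the vertex $y$ that is being coloured. We claim that if $f$ is the value of a top-down formula at $y$, then $f$ and $1-f$ both belong to the relevant class. This is clear for constants, $n^{-\beta}$, atoms and $\mathrm{anc}$.

A proportion, and likewise its complement, is a sum of terms $k/(n-1)$, where $k$ counts the siblings of one colour. If they are siblings of $x$, the term is a power sequence. If they are siblings of $u$ and the colour is frequent, the term is uniformly asymptotic to a power sequence. If they are siblings of $u$ and the colour $c$ is rare, then $k$ is $i_c$ or $i_c-1$. The cell determines whether $k=0$, and otherwise $1\le k\le\kappa$, so the term is controlled of order 1.

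The claim is preserved by the connectives, by De Morgan's laws and the identity $1-\mathrm{mix}(p,q,s)=\mathrm{mix}(p,1-q,1-s)$. Finally, each colour probability is a product of values $\theta_R$ and $1-\theta_R$. $\square$

### 4.3. From the leaves to the root

**Lemma 4.5.** *Work on a fixed cell. Let $N=N(n,\bar k)$ satisfy $N/n^\gamma\to\alpha>0$ uniformly, where $0<\gamma\le1$. Perform $N$ independent trials with a fixed finite set of outcomes, where outcome $t$ has a probability $p_t$ of strict order $j_t$. Fix numbers $m_t\le r$. Let $q$ be the probability that, for every $t$, the number $N_t$ of occurrences of $t$ satisfies $\min(r,N_t)=m_t$.*

*Then $q$ has an order. If $Np_t\le C\kappa$ whenever $j_t\ge\gamma$, this order is strict.*

**Proof.** Let $U=\{t:j_t\ge\gamma\}$ and $\lambda_t=Np_t$. If $t\notin U$, then (4.1) gives $\lambda_t\ge n^\varepsilon$ for some $\varepsilon>0$, so $N_t\ge r$ except with negligible probability. Hence $q$ is negligible unless $m_t=r$ for all $t\notin U$. In that case $q$ differs negligibly from the probability $q'$ that the conditions hold for all $t\in U$.

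Put $\Lambda=\sum_{t\in U}\lambda_t$ and $M=\prod_{t\in U}\lambda_t^{m_t}/m_t!$. Then $\Lambda/N\to0$ uniformly, by (4.1). Also, $M$ has strict order $j=\sum_{t\in U}m_t(j_t-\gamma)$, where $0\cdot\infty=0$. Lemma 2.1(ii) gives
$$\tfrac12e^{-2\Lambda}M\le q'\le M.$$
This settles the case $j=\infty$. For finite $j$ it gives the required upper bound, and also the lower bound if $\Lambda\le C\kappa$.

Now let $j$ be finite and fix $\bar i$. Then each $\lambda_t$ with $t\in U$ has a finite limit. Write $q'$ as a sum over the exact counts $(h_t)_{t\in U}$ with $\min(r,h_t)=m_t$. By Lemma 2.1(ii), each term divided by $M$ converges and is at most $\prod\lambda_t^{h_t-m_t}/(h_t-m_t)!$. The term with all $h_t=m_t$ has a positive limit. By dominated convergence, $q'/M$ has a positive limit, uniformly over the vectors with rare part $\bar i$. $\square$

**Lemma 4.6.** *In the situation of Lemma 4.4(ii), let $p_n$ be the probability that $x$ has a given type. For every $\gamma\in[0,1]$, the sequence $n^\gamma p_n$ converges in $[0,\infty]$.*

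**Proof.** Condition on a typical count vector $\bar k$ for the children of $x$, and let $u$ be one of these children. By Lemma 4.4(iii), a leaf colour of order $j\ge1$ has expected count at most $Cn(\kappa/n)^j\le C\kappa$ below $u$. Lemma 4.5 with $N=n$ shows that, on each cell, every type probability of $u$ has a *strict* order. This is the step that depends on the height.

Let a *report* specify the type of every child of $x$ that has a rare colour and, for each frequent colour, the numbers of children of each type, truncated at $r$. A report determines the type of $x$, and there are at most $C^\kappa$ reports.

By Lemma 4.1, the probability of a report is a product with one factor for each frequent colour and one for each child of rare colour. The former factors have orders by Lemma 4.5, and the latter by the first paragraph. Only finitely many different functions occur as factors, so all their positive orders are at least some $\delta>0$. All factors are at most 1, so for an upper bound we may discard those of order 0 and all but $\lceil1/\delta\rceil$ of the others. Thus a report whose factors have total order $j$ has probability at most $C^\kappa n^{-\min(j,1)}$.

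Let $j(\bar i)$ be the least total order of a report that gives $x$ the prescribed type, or $\infty$ if there is none. Let $f(n,\bar k)$ be the conditional probability of this type. We have shown that
$$f(n,\bar k)\le C^\kappa n^{-\min(j(\bar i),1)}.$$
Moreover, for fixed $\bar i$, either $j(\bar i)=\infty$ and $f$ is negligible, or $n^{j(\bar i)}f$ converges uniformly to a positive limit.

Put $j'(\bar i)=\sum_ci_c(j_c-1)$, with the sum over the rare colours. By Lemma 2.1(ii), the probability that the rare part equals $\bar i$ is at most $C^\kappa n^{-j'(\bar i)}/\prod i_c!$. For fixed $\bar i$ it is a power sequence of order $j'(\bar i)$.

Let $w_n(\bar i)$ be the probability that $\bar k$ is typical with rare part $\bar i$ and $x$ has the prescribed type. Put $J(\bar i)=j(\bar i)+j'(\bar i)$. For fixed $\bar i$, the sequence $w_n(\bar i)$ is negligible if $J(\bar i)=\infty$, and is otherwise a power sequence of order $J(\bar i)$. For large $n$ and all $\bar i$,
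$$w_n(\bar i)\le\frac{C^\kappa}{\prod i_c!}\,n^{-\min(J(\bar i),1)}.\tag{4.2}$$

The difference between $p_n$ and $\sum_{\bar i}w_n(\bar i)$ is negligible. If $J(\bar i)<\gamma$ for some $\bar i$, then $n^\gamma p_n\to\infty$. Otherwise every $n^\gamma w_n(\bar i)$ converges and, by (4.2), is bounded by $C^\kappa/\prod i_c!$. This bound is summable over $\bar i$, so $n^\gamma p_n$ converges. $\square$

**Proposition 4.7.** *For every first-order sentence $\varphi$, $\mathbb P_n(\varphi)$ converges.*

**Proof.** By Lemma 2.3, it suffices to show that the distribution of the type of the root converges. The colour probabilities of the root converge, so we may fix its colour. The count vector of level 1 is typical w.h.p., and its rare part converges in distribution to a vector of independent Poisson variables, possibly of mean 0. We may therefore fix a rare part of positive limiting probability.

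Take any sequence of typical vectors with this rare part, and condition on it. The subtrees on level 1 are independent. A rare colour is carried by a fixed number of vertices, and the distribution of the type of each of them converges, by Lemma 4.6 with $\gamma=0$.

A frequent colour is carried by $N\sim\alpha n^\gamma$ vertices, where $0<\gamma\le1$. By Lemma 4.6, the expected number of these vertices having any given type converges in $[0,\infty]$. By Lemma 2.1, the types with an infinite limit occur at least $r$ times w.h.p., and the counts of the others converge jointly to independent Poisson variables.

So the conditional distribution of the type of the root converges along every such sequence of vectors. Interleaving two sequences shows that they give the same limit. Hence the convergence is uniform over the typical vectors with the given rare part, and we may average over them. $\square$

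## 5. Nonconvergence at height four

***In this section $\Delta\ge4$.***

We use eight unary symbols and the elementary network
$$\theta_A=\theta_B=n^{-1},\qquad\theta_{A_i}=\mathrm{prop}^A_{2,4},\qquad\theta_{B_i}=\mathrm{prop}^B_{2,4}\qquad(i=1,2,3).$$
Call a vertex *plain* if it satisfies neither $A$ nor $B$. Define two first-order formulas.

- $\xi_1(u)$: the vertex $u$ is plain, and no grandchild of $u$ satisfies $A_1\wedge(B_1\vee B_2)$.
- $\xi_2(u)$: the vertex $u$ is plain, and there is no child $w$ of $u$ such that $w$ has a child satisfying $A_2\wedge A_3$ but no child satisfying $B_3$.

Let $\varphi$ say that some vertex on level 1 has exactly four children satisfying $\xi_1$ and exactly four children satisfying $\xi_2$.

For $x$ on level 1, let $a$ and $b$ be the numbers of children of $x$ in $A$ and in $B$. Let $Z_i$ be the number of its children that satisfy $\xi_i$, and put
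$$f_1=2ab,\qquad f_2=a^2e^{-b}.$$

**Lemma 5.1.** *Condition on $A$ and $B$, and suppose that $a,b\le L$. Then $Z_1$ and $Z_2$ are independent binomial variables, each with at least $n-2L$ trials. Their means are $(1+o(1))ne^{-f_1}$ and $(1+o(1))ne^{-f_2}$, uniformly in $a$ and $b$.*

**Proof.** Below a plain child $u$ of $x$, each vertex on level 4 satisfies each $A_i$ with probability $\alpha=a/(n-1)$ and each $B_i$ with probability $\beta=b/(n-1)$. All these events are independent. The formulas $\xi_1$ and $\xi_2$ use disjoint sets of the six indexed symbols, so $Z_1$ and $Z_2$ are independent.

The probability of $\xi_1(u)$ is
$$\big(1-\alpha(2\beta-\beta^2)\big)^{n^2}=\exp\big(-2ab+O(L^3/n)\big).$$
A child $w$ of $u$ is of the kind forbidden by $\xi_2$ with probability
$$q=\big(1-(1-\alpha^2)^n\big)(1-\beta)^n=\frac{a^2e^{-b}}n\big(1+O(L^2/n)\big).$$
So the probability of $\xi_2(u)$ is $(1-q)^n=\exp(-f_2+O(L^4/n))$. $\square$

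The sentence $\varphi$ forces both $f_1$ and $f_2$ to be close to $L$. But
$$f_1^2/f_2=4b^2e^b,\tag{5.1}$$
and $b$ is an integer, so this is possible only for some values of $n$.

**Proposition 5.2.** *As $m\to\infty$, $\mathbb P_n(\varphi)\to1$ along $n=\lfloor\exp(4m^2e^m)\rfloor$, and $\mathbb P_n(\varphi)\to0$ along $n=\lfloor\exp(6m^2e^m)\rfloor$.*

**Proof.** First let $n=\lfloor\exp(4m^2e^m)\rfloor$, and consider the values $b=m$ and $a=\lceil2me^m\rceil$. Both are at most $L$, and
$$\ln(a!\,b!)\le a\ln a+b\ln b=(2+o(1))m^2e^m=(\tfrac12+o(1))L.$$
By (2.1), a given vertex on level 1 has these counts with probability at least $n^{-1/2-o(1)}$.

For these counts, $L\le f_i\le L+O(m)$ for $i=1,2$, and $m=o(L)$. So the means of $Z_1$ and $Z_2$ lie between $n^{-o(1)}$ and 2. Hence $Z_1=Z_2=4$ with conditional probability at least $n^{-o(1)}$. Thus each of the $n$ vertices on level 1 witnesses $\varphi$ with probability at least $n^{-1/2-o(1)}$. These events are independent, since each is generated from the colours of the children of its own vertex. So $\varphi$ holds w.h.p.

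Now let $n$ be arbitrary. By (2.1), w.h.p. $a,b\le L$ for all vertices on level 1. Condition on such a choice of $A$ and $B$. If $f_i<0.99L$, then $Z_i$ has mean at least $n^{0.01}/2$, so $\mathbb P(Z_i=4)$ is negligible. If $f_i>1.26L$, then Lemma 2.1(ii) gives $\mathbb P(Z_i=4)=O(n^{-1.04})$. By a union bound, w.h.p. every witness of $\varphi$ has $f_1,f_2\in[0.99L,1.26L]$. By (5.1), every witness then satisfies
$$0.77L\le4b^2e^b\le1.61L.$$
If $n=\lfloor\exp(6m^2e^m)\rfloor$ and $m$ is large, this implies
$$1.1\,m^2e^m\le b^2e^b\le2.5\,m^2e^m.$$
The first inequality gives $b>m$. The second gives $b<m+1$, because $e>2.5$. So w.h.p. there is no witness. $\square$

## 6. Diophantine equations in random colourings

With one more level, a formula can compare a quadratic polynomial with a threshold up to a bounded additive error. This is precise enough to verify equations.

***In this section $\ell\in\{1,2\}$, $\Delta\ge\ell+4$, and $H=L-\ln L$.***

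A *quadratic* is a polynomial of degree at most 2 with coefficients in $\mathbb N$. To variables $X_0,\dots,X_s$ we associate symbols $P_0,\dots,P_s$ with $\theta_{P_i}=n^{-1}$. For $x$ on level $\ell$, let $k_0(x)$ be the number of *siblings* of $x$ in $P_0$. For $i\ge1$, let $k_i(x)$ be the number of *children* of $x$ in $P_i$. Write $\bar k(x)=(k_0(x),\dots,k_s(x))$.

### 6.1. Verifying equations

**Lemma 6.1.** *For every quadratic $f(X_0,\dots,X_s)$, we can add finitely many symbols, keeping the network elementary, and find a first-order formula $\mathrm{low}_f(x)$ such that w.h.p., for all $x$ on level $\ell$,*
$$f(\bar k(x))\le H-2\ \Longrightarrow\ \mathrm{low}_f(x)\ \Longrightarrow\ f(\bar k(x))<H+1.$$

**Proof.** Write $f$ as a sum, with repetitions, of products of two factors from $\{1,X_0,\dots,X_s\}$. Introduce a new symbol for every occurrence of a factor. Its formula is $n^{-1}$ for the factor 1, $\mathrm{prop}^{P_0}_{\ell,\ell+4}$ for $X_0$, and $\mathrm{prop}^{P_i}_{\ell+1,\ell+4}$ for $X_i$ with $i\ge1$.

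A vertex on level $\ell+4$ is *marked* if it satisfies both symbols of at least one of the products. A vertex on level $\ell+2$ is *clean* if it has no marked grandchild. A vertex is *plain* if it satisfies none of $P_1,\dots,P_s$. Let $\mathrm{low}_f(x)$ say that every plain child of $x$ has a clean child.

By (2.1), w.h.p. no vertex has more than $L$ children in any $P_i$. Condition on such a choice of $P_0,\dots,P_s$. Below the plain children of $x$, the vertices on level $\ell+2$ are then clean independently, with probability
$$p=\exp\big(-f(\bar k(x))+O(L^2/n)\big).$$
A plain child has no clean child with probability $(1-p)^n$.

If $f(\bar k(x))\le H-2$, then $np\ge(1-o(1))e^2L\ge7L$. So $\mathrm{low}_f(x)$ fails with probability at most $n\cdot n^{-7}$.

If $f(\bar k(x))\ge H+1$, then $np\le(1+o(1))L/e$, and hence $(1-p)^n\ge n^{-1/2}$. There are at least $n/2$ plain children, so $\mathrm{low}_f(x)$ holds with probability at most $e^{-\sqrt n/2}$.

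A union bound over the at most $n^2$ choices of $x$ completes the proof. $\square$

**Proposition 6.2.** *Let $\Sigma$ be a finite system of equations between quadratics in $X_0,\dots,X_s$. There are an elementary network and a first-order formula $\mathrm{sol}(x)$ such that w.h.p. both of the following hold.*

*(i) If $x$ is on level $\ell$ and satisfies $\mathrm{sol}(x)$, then $\bar k(x)$ is a solution of $\Sigma$.*

*(ii) Let $v$ be on level $\ell-1$. Let $\bar k$ be a solution of $\Sigma$ in $\mathbb N$ with all entries at most $L^{1/3}$, such that $k_0$ is the number of children of $v$ in $P_0$. Then $v$ has a child $x$ with $\neg P_0(x)$, $\mathrm{sol}(x)$ and $\bar k(x)=\bar k$.*

**Proof.** For each equation $p=q$, introduce four auxiliary variables, represented like $X_1,\dots,X_s$. Let $S$ be the sum of their squares. Using Lemma 6.1 with all these variables, let $\mathrm{sol}(x)$ be the conjunction, over all equations, of
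$$\mathrm{low}_{8p+S}(x)\wedge\neg\mathrm{low}_{8p+S+4}(x)\wedge\mathrm{low}_{8q+S}(x)\wedge\neg\mathrm{low}_{8q+S+4}(x).$$
Assume that the conclusion of Lemma 6.1 holds for all these quadratics.

If $\mathrm{sol}(x)$ holds, then $8p+S$ and $8q+S$ both lie in $(H-6,H+1)$. Their difference is a multiple of 8, so $p=q$. This proves (i).

For (ii), note that $8p(\bar k)=O(L^{2/3})$. By Lagrange's four-square theorem, we can give the auxiliary variables values at most $\sqrt L$ such that, for every equation,
$$8p+S=8q+S=\lfloor H\rfloor-2.$$
Any $x$ with these counts satisfies $\mathrm{sol}(x)$.

It remains to find such a child of $v$. Prescribe values at most $\sqrt L$ for all variables other than $X_0$. By (2.1), each child of $v$ has these counts and satisfies $\neg P_0$ with probability at least $\exp(-O(\sqrt L\ln L))=n^{-o(1)}$, independently of the other children. So no child does with probability at most $\exp(-n^{1-o(1)})$. There are at most $n$ choices of $v$ and $n^{o(1)}$ prescriptions, so a union bound proves (ii). $\square$

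### 6.2. Undecidability and sparse sequences of trees

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [17]: every computably enumerable subset of $\mathbb N^k$ is a projection of the set of solutions in $\mathbb N$ of a polynomial equation with integer coefficients. By naming products with new variables and moving negative terms across, we may replace the equation by a finite system of equations between quadratics.

**Proposition 6.3.** *Let $\Delta\ge5$, and let $U\subseteq\mathbb N$ be computably enumerable. There are an elementary network and a computable sequence $(\varphi_d)$ of first-order sentences such that $\mathbb P_n(\varphi_d)\to1$ if $d\in U$, and $\mathbb P_n(\varphi_d)\to0$ otherwise.*

**Proof.** Choose a system $\Sigma$, not involving $X_0$, that has a solution with $X_1=d$ exactly when $d\in U$. Apply Proposition 6.2 with $\ell=1$. Let $\varphi_d$ say that some $x$ on level 1 satisfies $\mathrm{sol}(x)$ and has exactly $d$ children in $P_1$.

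If $d\notin U$, then $\varphi_d$ is false w.h.p., by part (i). If $d\in U$, fix a corresponding solution. Its entries are eventually at most $L^{1/3}$, and w.h.p. so is the number of children of the root in $P_0$. By part (ii), $\varphi_d$ is true w.h.p. $\square$

**Proposition 6.4.** *Let $\Delta\ge6$. There is an elementary network with the following property. For every infinite computable set $I\subseteq\mathbb N$, there is a first-order sentence whose probability has lower limit 0 and upper limit 1 as $n\to\infty$ in $I$.*

**Proof.** Let $g_0,g_1,\dots$ be a standard enumeration of the partial computable functions. Choose $\Sigma$ so that it has a solution beginning with $(j,d,i,b)$ exactly when $g_d(2j+i)=b$. Apply Proposition 6.2 with $\ell=2$. The resulting network does not depend on $I$.

Let $\eta_{d,i}(v)$ say that $v$ has a child $x$ that satisfies $\neg P_0(x)\wedge\mathrm{sol}(x)$ and has exactly $d$ children in $P_1$ and exactly $i$ children in $P_2$. Let $\psi_d$ say that some $v$ on level 1 satisfies $\eta_{d,0}(v)\wedge\neg\eta_{d,1}(v)$.

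Given $I$, Kleene's recursion theorem [19] provides an index $d$ such that $g=g_d$ is computed as follows. Put $g(0)=0$. To compute $g(m+1)$, first compute $g(0),\dots,g(m)$. For all $j\in\mathbb N$ and $i\in\{0,1\}$ with $2j+i\le m$, search for a solution of $\Sigma$ that begins with $(j,d,i,g(2j+i))$. Let $h\ge1$ bound all entries of the solutions found. Let $n_m$ be the least element of $I$ with $n_m\ge3^{h^3}$, and output $n_m+1$.

By induction all the searches succeed, so $g$ is total. Since $h\ge g(m)$, it is strictly increasing, and hence $n_m\to\infty$.

Let $n=n_m$, so that $h\le L^{1/3}$, and suppose that the conclusions of Proposition 6.2 hold. Let $v$ be on level 1, with $j$ children in $P_0$, and let $i\in\{0,1\}$. If $2j+i\le m$, then $\eta_{d,i}(v)$ holds by part (ii). Conversely, if $\eta_{d,i}(v)$ holds with witness $x$, then part (i) gives
$$g(2j+i)=k_3(x)\le n_m<g(m+1),$$
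so $2j+i\le m$. Therefore $\psi_d$ holds exactly when some vertex on level 1 has $m/2$ children in $P_0$.

This is impossible for odd $m$. For even $m$ it happens w.h.p. by (2.1), since $m/2\le h\le L^{1/3}$. So $\mathbb P_{n_m}(\psi_d)$ tends to 1 along even $m$ and to 0 along odd $m$. $\square$

## 7. Networks that can subtract

***In this section "definable" means definable with parameters in $\mathbb R_{\exp}$.***

By Wilkie's theorem [21], $\mathbb R_{\exp}$ is o-minimal. We use two consequences [5, Chapter 3]. First, a bounded definable function of one real variable has a limit at infinity. Second, a definable subset of $\mathbb R^{k+1}$ is a finite disjoint union of graphs of definable functions on definable subsets of $\mathbb R^k$ and of bands between such graphs, where the bounds $\pm\infty$ are allowed.

**Proposition 7.1.** *Let $\Delta=1$, and let $\mathbb G$ be tame. For every tame sentence $\varphi$ and every interval $J$, the probability that $\mathcal A(\varphi)\in J$ converges.*

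**Proof.** An expansion of $\mathcal T_n$ is determined up to isomorphism by its *state*, which lists the numbers of leaves of each colour and the colour of the root. The *pattern* of a tuple records which entries are equal, which entries are the root, and the colours of the entries. The number of ways to extend a tuple to a given pattern is a polynomial in the state.

By induction, the value of a tame formula at a tuple of a given pattern is a definable function of the state. Indeed, the list in an aggregation consists of boundedly many definable values with definable multiplicities, and each of the five aggregation functions is definable in terms of these data.

Generate the symbols in an order compatible with the network, treating the root and each existing colour class of leaves separately. This produces a fixed number of random variables $Y_1,\dots,Y_m$. Given $\bar s=(n,Y_1,\dots,Y_i)$, the variable $Y_{i+1}$ is $\mathrm{Bin}(N,p)$, where $N$ and $p$ are definable functions of $\bar s$. The event $\mathcal A(\varphi)\in J$ is a definable condition on $(n,Y_1,\dots,Y_m)$.

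Let $\mathcal F_i$ consist of the functions on the attainable values of $(n,Y_1,\dots,Y_i)$ that are uniform limits of bounded definable functions. Every member of $\mathcal F_0$ converges as $n\to\infty$. So it suffices to show that taking the expectation over $Y_{i+1}$ maps $\mathcal F_{i+1}$ into $\mathcal F_i$.

This operation is linear and does not increase the supremum norm, so we need only consider indicators of definable sets. By the decomposition into graphs and bands, it suffices to approximate $\mathbb P(Y\le g)$ and $\mathbb P(Y<g)$, for $Y\sim\mathrm{Bin}(N,p)$, uniformly by definable functions of $(N,p,g)$.

Let $\varepsilon>0$ and $V=Np(1-p)$. Suppose that $V\ge\varepsilon^{-2}$. By the Berry–Esseen theorem [7], both probabilities are within $C\varepsilon$ of $\Phi((g-Np)/\sqrt V)$, where $C$ is absolute and $\Phi$ is the standard normal distribution function. We can approximate $\Phi$ uniformly by a step function.

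Suppose instead that $V<\varepsilon^{-2}$. Then one of $Y$ and $N-Y$ has mean less than $2\varepsilon^{-2}$, so it exceeds $2\varepsilon^{-3}$ with probability at most $\varepsilon$. The probabilities of its finitely many smaller values are definable functions of $(N,p)$. This gives the approximation in both cases. $\square$

**Example 7.2.** Let $\Delta\ge2$. The connective $\to$ provides the truncated difference $\neg(p\to q)=\max(0,p-q)$, and therefore also $|p-q|$. So the following network is tame and satisfies the hypotheses of [14, Theorem 8.1]:
$$\theta_P=\tfrac12,\qquad\theta_Q=\max\big(0,\ n^{-1}-|\mathrm{prop}^P_{2,2}-\mathrm{prop}^{\neg P}_{2,2}|\big).$$
Let $\varphi$ say that some vertex on level 2 satisfies $Q$.

If $n$ is even, a vertex on level 2 has an odd number of siblings. The two proportions then differ by at least $1/(n-1)$, so $\mathbb P_n(\varphi)=0$.

If $n$ is odd, a vertex on level 1 has exactly $(n-1)/2$ children in $P$ with probability of order $n^{-1/2}$. In that case each of its other $(n+1)/2$ children satisfies $Q$ independently with probability $1/n$. The $n$ vertices on level 1 behave independently, so $\mathbb P_n(\varphi)\to1$ along odd $n$.

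## 8. The main results

We now collect the results. Recall that $\mathcal T_n$ is the complete $n$-ary tree of height $\Delta$ and that all symbols in $\sigma\setminus\tau$ are unary.

**Theorem 8.1.** *(i) If $\Delta\le3$, every top-down network obeys the first-order convergence law.*

*(ii) If $\Delta\ge4$, there are an elementary network and a first-order sentence $\varphi$ with $\liminf\mathbb P_n(\varphi)=0$ and $\limsup\mathbb P_n(\varphi)=1$.*

*(iii) If $\Delta\ge5$, there are an elementary network and a computable sequence $(\varphi_d)$ of first-order sentences such that every $\lim_n\mathbb P_n(\varphi_d)$ exists and is 0 or 1, but this limit is not a computable function of $d$.*

*(iv) If $\Delta\ge6$, there is an elementary network for which the first-order convergence law fails along every infinite computable set of values of $n$.*

**Proof.** For $\Delta=3$, part (i) is Proposition 4.7. For $\Delta<3$, use the same network on the tree of height 3 and relativize the sentence to the levels up to $\Delta$. By Lemma 4.1, the distribution of the colours on these levels is unchanged. Part (ii) is Proposition 5.2. Part (iii) is Proposition 6.3 with $U$ the halting problem, and part (iv) is Proposition 6.4. $\square$

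**Theorem 8.2.** *Every tame network obeys the first-order convergence law if and only if $\Delta=1$.*

**Proof.** First-order sentences are tame, so this follows from Proposition 7.1 and Example 7.2. $\square$

By Remark 3.3, all our counterexamples satisfy the hypotheses that [14, Theorem 8.1] places on the trees and on the network. So that theorem cannot be extended to first-order queries, even for elementary networks. By Theorem 8.1(iv), no stronger assumption on the trees can repair this if it still admits the complete trees of height 6 for an infinite computable set of branching numbers. The next corollary shows that inference by passing to the limit can also fail when the limit exists.

**Corollary 8.3.** *For the network and the sentences of Theorem 8.1(iii), no algorithm approximates $\lim_n\mathbb P_n(\varphi_d)$ within $1/3$ for all $d$. Nor is there a computable function $n_0(d)$ such that $\mathbb P_n(\varphi_d)$ is within $1/3$ of its limit for all $n\ge n_0(d)$.*

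**Proof.** An approximation within $1/3$ would determine the limit. The second claim follows from the first, since $\mathbb P_n(\varphi_d)$ is a rational number that can be computed from $n$ and $d$. $\square$

**Remark 8.4.** Theorem 8.1(i) becomes false if $\to$ is allowed in top-down formulas. To see this, replace $\mathrm{prop}_{2,2}$ by $\mathrm{prop}_{2,3}$ in Example 7.2 and ask for a vertex in $Q$ on level 3. The same argument applies.

Theorem 8.1(iv) becomes false if "computable" is omitted. There are only countably many first-order sentences, so a diagonal argument gives, for each network, a subsequence along which all their probabilities converge.

**Remark 8.5.** We do not know whether Theorem 8.1(i) extends to networks with the same connectives in which the probability at a vertex may also depend on its own siblings or on its descendants. Nor do we know whether the heights 5 and 6 in parts (iii) and (iv) are the least possible.
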